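# Triple Instrumented Difference-in-Differences Tolerates One Shape of Selection on Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triple instrumented difference-in-differences (DID-IV) imposes common acceleration twice, on the treatment and on the outcome. We ask how much selection on gains the two assumptions can accommodate together. The marginal treatment effect curves that can be added without violating them form a linear space determined by the first stage. For analytic first stages and curves, this space has dimension at most two outside explicit degenerate cases: it holds the constants and one shape. Any shape can be that one, whereas ordinary DID-IV allows none. For finite staggered designs, we find the exact size at which accommodating all quadratic curves forces a degenerate first stage: three cohorts and five periods, or the reverse. We also give a sharp bias bound and a confidence set.

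## 1 Introduction

Triple instrumented difference-in-differences (DID-IV) uses a policy that reaches one demographic group, in some places and after some date, as an instrument for a treatment. Deschênes, Greenstone and Shapiro (2017) is a leading application of the idea. Miyaji (2025) shows that the ratio of the triple differences of the outcome and the treatment identifies an average effect for compliers. His main assumptions are monotonicity, common acceleration in the treatment, and common acceleration in the outcome.

None of these assumptions mentions treatment effect heterogeneity. The last one, however, concerns the outcome without the policy, and some units take the treatment even then. Their gains are part of that outcome. If units select on gains, the total gain is a nonlinear function of the take-up rate. The design then needs a triple difference to vanish both for take-up and for a nonlinear function of it.

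In this paper, we ask how much selection on gains this leaves room for. We start from any population that satisfies the assumptions and add a curve $m$ to its marginal treatment effects. We call $m$ *admissible* if the assumptions survive. Constants are always admissible, so the question is how many other shapes are.

First, we study two periods. The design can accommodate all quadratic curves without accommodating every curve. It cannot do so for cubic curves.

We then turn to staggered instruments, where we obtain the main results. In a design with enough variation, all quadratic curves are admissible only if, apart from ties, take-up is constant over time in one group and constant across cohorts in the other. The exact threshold is three distinct cohorts and five distinct periods, or the reverse (Theorem 2).

For general curves, we let take-up be an analytic function of a cohort characteristic and a period characteristic. A regular first stage accommodates at most one analytic shape, and every such shape is accommodated by some regular first stage (Theorem 3). We also classify the remaining first stages (Theorem 4). With no exceptions, if the linear curves and one analytic curve with positive second derivative are admissible, then the first stage is so degenerate that every curve is (Theorem 5).

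Finally, we give a sharp bound on the bias caused by an inadmissible curve, and a confidence set that allows for it.

This paper is related to the DID-IV literature, which maintains trend assumptions on both the treatment and the outcome (de Chaisemartin 2010; Hudson, Hull and Liebersohn 2017; Miyaji 2024, 2025; Raaschou-Pedersen 2026). It is also related to work on triple differences (Olden and Møen 2022; Ortiz-Villavicencio and Sant'Anna 2025). The closest result is that of de Chaisemartin and D'Haultfœuille (2018). Under common trends in untreated outcomes and stable effects, they write the Wald-DID estimand as a combination of two switcher effects, which reduces to one if the effects are equal or control take-up is stable. Our bias formula is a triple-difference counterpart of theirs. The form of our question follows Roth and Sant'Anna (2023), who ask when parallel trends survives every monotone transformation of the outcome. Ghanem, Sant'Anna and Wüthrich (2022) and Marx, Tamer and Tang (2022) relate parallel trends to models of selection. To our knowledge, the set of curves compatible with both common acceleration assumptions has not been studied.

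We borrow two sets of tools. The two-period problem is a case of the Prouhet–Tarry–Escott problem (Borwein and Ingalls 1994). In the staggered problem, admissible curves are abelian relations of a planar four-web. Our bound of three for group-specific curves is the classical rank bound for such webs (Blaschke and Bol 1938). To lower it to two, we use the moment argument behind Lie's (1882) theorem on double translation surfaces, which goes back to Darboux (see Griffiths 1976; Pereira and Pirio 2015). We then exploit the opposite signs with which the two groups enter a triple difference.

Section 2 treats two periods and Section 3 treats staggered instruments. Section 4 covers estimation and inference, and Section 5 sums up. Proofs are collected in the Appendix.

## 2 Admissible curves in triple DID-IV design

### 2.1 Set up

Each unit $i$ is observed at $t\in\{0,1\}$. It belongs to a cohort $C_i\in\{0,1\}$ and a group $A_i\in\{0,1\}$, and every combination has positive probability. We call $(c,a,t)$ a cell. The treatment $D_{i,t}$ is binary, and $D^\infty_{i,t}$ is the treatment the unit would take if never exposed to the instrument. The potential outcomes $Y_{i,t}(0)$ and $Y_{i,t}(1)$ are integrable. The triple difference of an array $z=(z_{cat})$ is

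$$\Delta z=\sum_{c,a,t}(-1)^{c+a+t+1}z_{cat}.$$

We restate the design of Miyaji (2025) in four assumptions.

**Assumption 1 (Design, exclusion, no carryover and no anticipation).** Only cell $(1,1,1)$ is exposed. In every other cell, $D_{i,t}=D^\infty_{i,t}$. In all cells, $Y_{i,t}=Y_{i,t}(D_{i,t})$.

**Assumption 2 (Monotonicity and relevance).** There is a rank $U_{i,t}$, uniform on $(0,1)$ given $(C_i,A_i)$, such that $D^\infty_{i,t}=\mathbf 1\{U_{i,t}\le p_{cat}\}$ in cell $(c,a,t)$. In the exposed cell, $D_{i,1}=\mathbf 1\{U_{i,1}\le p_{111}+\pi\}$, where $0<\pi\le 1-p_{111}$.

The threshold form adds nothing to monotonicity and relevance (Vytlacil 2002). One can always draw ranks that order always-takers before compliers, and compliers before never-takers. We call $p_{cat}$ the take-up rate.

**Assumption 3 (Common acceleration in the treatment).** $\Delta p=0$.

**Assumption 4 (Common acceleration in the outcome).** $\Delta\mu=0$, where $\mu_{cat}=E[Y_{i,t}(D^\infty_{i,t})\mid C_i=c,A_i=a]$.

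### 2.2 The target parameter and the admissible curves

The target is the local average treatment effect on the treated,

$$LATET=E[Y_{i,1}(1)-Y_{i,1}(0)\mid C_i=A_i=1,\ p_{111}<U_{i,1}\le p_{111}+\pi].$$

The triple Wald-DID estimand $w_{DID}$ is the triple difference of mean outcomes divided by that of mean treatments. Under Assumptions 1–4, $w_{DID}=LATET$ (Miyaji 2025, Theorem 1).

The marginal treatment effect (MTE) of a cell is the mean of $Y_{i,t}(1)-Y_{i,t}(0)$ given $U_{i,t}=u$ (Heckman and Vytlacil 2005). There is selection on gains when it varies with $u$.

A *curve* is an integrable function $m$ on $(0,1)$, and we write $M(p)=\int_0^p m(u)\,du$. To *add* $m$ to a population is to replace $Y_{i,t}(1)$ by $Y_{i,t}(1)+m(U_{i,t})$. This leaves treatments and untreated outcomes unchanged, and it raises $\mu_{cat}$ by $M(p_{cat})$.

**Definition.** A curve $m$ is *admissible* if $\Delta M(p)=0$. A *shape* is a nonconstant curve, taken up to an additive constant and a nonzero factor.

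Admissible curves form a linear space, which contains the constants by Assumption 3. A space of dimension two therefore holds exactly one shape.

**Remark 1.** The starting population may have effects that vary freely across cells. If it satisfies Assumption 4, then it still does after $m$ is added if and only if $m$ is admissible.

A leading case starts from zero effects. Suppose untreated outcomes satisfy common acceleration, as in ordinary triple differences, and all cells share the MTE curve $m$. Then Assumption 4 holds if and only if $m$ is admissible.

### 2.3 The admissible curves in two periods

Polynomials are a common specification of the MTE (Brinch, Mogstad and Wiswall 2017), so we begin with them. We say that take-up is *matched* if the four rates with a plus sign in $\Delta p$ are a permutation of the four with a minus sign.

**Theorem 1.** Suppose Assumptions 1–4 hold.

(i) After a curve $m$ is added, $w_{DID}-LATET=\Delta M(p)/\pi$.

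(ii) The following are equivalent: all polynomials of degree at most three are admissible; all curves are admissible; take-up is matched.

(iii) There are unmatched take-up rates for which all polynomials of degree at most two are admissible.

*Proof.* In the Appendix.

**Remark 2.** Ordinary DID-IV is less tolerant. Under parallel trends in the treatment, its four rates are $p$, $p+\alpha$, $p+\beta$ and $p+\alpha+\beta$. The double difference of $M$ is $\int_0^\alpha[m(p+\beta+s)-m(p+s)]\,ds$. If $\alpha\beta\neq0$, this is nonzero for every strictly monotone $m$.

## 3 Admissible curves with multiple time periods

### 3.1 Set up

Now let $t\in\{1,\dots,T\}$, and let $C_i\in\{2,\dots,T,\infty\}$ be the date at which the unit's cohort adopts the policy.

**Assumption 5 (Staggered triple DID-IV design).** The exposed cells are those with $a=1$ and $t\ge c$. Assumptions 1 and 2 hold for this set of exposed cells, each with its own $\pi_{ct}>0$. For each finite $c$ and each $t\ge c$, the triple differences of $p$ and of $\mu$ over cohorts $\{c,\infty\}$ and periods $\{t-1,t\}$ are zero.

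Under this assumption, Miyaji (2025) identifies the complier effect in each exposed cell.

A *block* consists of a set of cohorts that includes $\infty$ and a set of periods, with $t\ge c-1$ for each of its periods $t$ and finite cohorts $c$. An example is $\{2,3,\infty\}\times\{2,\dots,6\}$. A function of two arguments is *additive* if it is a sum of functions of one argument. On any block, Assumption 5 makes the gap between the groups additive:

$$p_{c1t}-p_{c0t}=\alpha_c+\beta_t. \tag{1}$$

We call $m$ *admissible on the block* if $M(p_{c1t})-M(p_{c0t})$ is additive there. Adding $m$ preserves Assumption 5 if and only if $m$ is admissible on every block.

### 3.2 Polynomial curves in staggered triple DID-IV design

Fix a block. Let $n_C$ and $n_T$ be the numbers of distinct values of $\alpha_c$ and $\beta_t$ in (1).

**Definition.** Take-up is *separable* on the block if there are a group $a$ and numbers $f_c,e_t\in[0,1]$ such that

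- $(p_{c,a,t},\,p_{c,1-a,t})=(f_c,e_t)$ whenever $f_c\ne e_t$, and
- $p_{c1t}=p_{c0t}$ whenever $f_c=e_t$.

Apart from ties, one group's take-up then never changes over time, and the other's is the same in all cohorts.

**Theorem 2.** Suppose (1) holds on a block.

(i) If $\min(n_C,n_T)\ge3$ and $\max(n_C,n_T)\ge5$, the following are equivalent on that block: all polynomials of degree at most two are admissible; all curves are admissible; take-up is separable.

(ii) For every other pair $(n_C,n_T)$ with both entries at least two, there are take-up rates with these counts for which all polynomials of degree at most two are admissible and some cubic is not.

*Proof.* In the Appendix.

Thus the tolerance in Theorem 1(iii) can persist with two cohorts and any number of periods, or with four cohorts and four periods. It ends at three cohorts and five periods.

### 3.3 General curves in staggered triple DID-IV design

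A finite design places only finitely many linear restrictions on $m$, and these depend on the realized rates. To count shapes, we ask which curves are admissible whichever cohorts and periods occur. Theorem 6 below carries the answer back to finite designs.

**Assumption 6 (Analytic first stage).** $p_{cat}=P_a(x_c,y_t)$, where $x_c$ and $y_t$ lie in open intervals $\mathcal X$ and $\mathcal Y$. The functions $P_0,P_1:\mathcal X\times\mathcal Y\to(0,1)$ are real analytic, and $P_1-P_0$ is additive.

Here $x_c$ might be a local cost of treatment and $y_t$ an aggregate shock. Neither needs to be observed. Define

$$V=\{m:\ M(P_1)-M(P_0)\text{ is additive on }\mathcal X\times\mathcal Y\}.$$

We also allow a different curve in each group, calling a pair $(m_0,m_1)$ admissible if $M_1(P_1)-M_0(P_0)$ is additive. Let $R_a$ be the range of $P_a$.

**Definition.** The first stage is *regular* at a point if the four partial derivatives $P_{0x},P_{0y},P_{1x},P_{1y}$ and the Jacobian $P_{1x}P_{0y}-P_{1y}P_{0x}$ are nonzero there.

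Regularity says that both groups respond to both characteristics, and not in the same proportions. Below, an *analytic curve* is a curve that is real analytic on $(0,1)$. Examples are polynomials and the MTE of the normal selection model.

**Theorem 3.** Suppose Assumption 6 holds.

(i) If the first stage is regular at some point, the analytic curves in $V$ form a space of dimension at most two.

(ii) If it is regular at every point and $R_0\cap R_1\neq\emptyset$, the whole of $V$ has dimension at most two. Here curves that agree almost everywhere on $R_0\cup R_1$ are identified.

(iii) If it is regular at every point, the admissible pairs form a space of dimension at most three. Here each $m_a$ is taken up to equality almost everywhere on $R_a$.

(iv) All three bounds are attained. Moreover, for every nonconstant analytic curve $m$, there is an everywhere regular first stage satisfying Assumption 6 for which the analytic curves in $V$ are exactly $b_0+b_1m$, with $b_0,b_1\in\mathbb R$.

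*Proof.* In the Appendix.

The researcher does not choose the one shape. The first stage determines it, and it need not exist.

**Remark 3.** On a small square around the origin, take

$$P_0=\tfrac12+x+y,\qquad P_1=\tfrac12+\lambda_1x+\lambda_2y,\qquad \lambda_1\lambda_2\ne0,\quad\lambda_1\ne\lambda_2. \tag{2}$$

The Appendix shows that the admissible pairs are $m_0(u)=b_0+\lambda_1\lambda_2su$ and $m_1(u)=b_1+su$, for real $b_0,b_1,s$. So $V$ consists of the linear curves if $\lambda_1\lambda_2=1$, and of the constants otherwise.

Consider the latter case in the leading case of Remark 1, with an analytic MTE. Common acceleration at all $(x,y)$ then forces a flat MTE, so every complier effect equals the average treatment effect.

The next theorem covers all remaining first stages.

**Theorem 4.** Suppose Assumption 6 holds and the first stage is nowhere regular.

(i) If neither $P_0$ nor $P_1$ depends on both arguments, every curve is in $V$.

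(ii) If exactly one of them depends on both arguments, the only analytic curves in $V$ are constants.

(iii) If both do, then $P_1=\varphi(P_0)$ on some subrectangle, with $\varphi$ analytic and nonconstant. There is a function $\nu_0$ on the domain of $\varphi$, possibly zero, such that an analytic curve $m$ is in $V$ if and only if $\varphi'(p)\,m(\varphi(p))-m(p)$ is a constant multiple of $\nu_0(p)$.

*Proof.* In the Appendix.

Part (ii) includes ordinary DID-IV, which corresponds to a constant $P_0$. When take-up varies across both cohorts and periods, that design accommodates no analytic shape.

In part (iii), the groups move in lockstep, and $V$ can have infinite dimension. For example, if $P_1=P_0+\gamma$, every curve with period $\gamma$ is in $V$. The next result shows that this exception does not help with standard three-parameter families.

**Theorem 5.** Suppose Assumption 6 holds. Let $W$ be a three-dimensional space of analytic curves in which every nonzero curve has at most two zeros, counted with multiplicity. Then $W\subseteq V$ if and only if either $P_0\equiv P_1$, or neither $P_0$ nor $P_1$ depends on both arguments. In both cases, $V$ contains every curve.

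*Proof.* In the Appendix.

By Rolle's theorem, the condition on $W$ holds for the span of $1$, $u$ and any analytic curve with positive second derivative.

We now return to finitely many cohorts and periods.

**Theorem 6.** Suppose Assumption 6 holds. Let $W$ be a $d$-dimensional space of analytic curves, and take a block with at least $d+1$ cohorts and $d+1$ periods. For Lebesgue almost all values of $(x_c)$ and $(y_t)$, the curves in $W$ that are admissible on the block are exactly those in $W\cap V$. If the first stage is regular at some point, they hold at most one shape.

*Proof.* In the Appendix.

## 4 Estimation and inference

Since admissibility is exceptional, it is useful to allow for an inadmissible curve. We use the notation of Section 2. In a staggered design, the same steps apply to cohorts $\{c,\infty\}$ and periods $\{c-1,c+l\}$.

Let $\rho$ be the triple difference of mean outcomes, and let $r\in\mathbb R^8$ collect the mean treatments. Under Assumptions 1–3, $\pi=\Delta r$, and the array $p$ equals $r$ except that $p_{111}=r_{111}-\Delta r$. Hence the first stage identifies

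$$\zeta(r)=\int_0^1\big|\Delta (p-s)_+\big|\,ds,$$

where $(p-s)_+$ is the array with entries $\max(p_{cat}-s,0)$.

Let $\hat\theta$ be the sample analog of $\theta=(\rho,r)$ from $N$ independent and identically distributed units. With finite second moments, $\sqrt N(\hat\theta-\theta)$ is asymptotically normal with some variance $\Sigma$. Let $\hat\Sigma$ be consistent for $\Sigma$, and define

$$\mathcal E_N=\{\tilde\theta:\ N(\hat\theta-\tilde\theta)^\top\hat\Sigma^{-1}(\hat\theta-\tilde\theta)\le\chi^2_{9,1-\delta}\},$$

$$CS_N(L)=\{b:\ |\tilde\rho-b\,\Delta\tilde r|\le L\,\zeta(\tilde r)\text{ for some }(\tilde\rho,\tilde r)\in\mathcal E_N\}.$$

**Theorem 7.** Suppose the population results from adding an $L$-Lipschitz curve to one that satisfies Assumptions 1–4.

(i) $|w_{DID}-LATET|\le L\zeta(r)/\pi$. For every first stage, some $L$-Lipschitz curve attains this bound.

(ii) If outcomes have finite second moments and $\Sigma$ is nonsingular, then $\liminf_{N}\Pr\{LATET\in CS_N(L)\}\ge1-\delta$.

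*Proof.* In the Appendix.

In practice, one can report an estimate of $\zeta(r)/\pi$ next to the triple Wald-DID estimate. It is the largest bias per unit of MTE slope, and it requires no outcome data. The confidence set is a projection and will generally be conservative.

## 5 Conclusion

We have determined how much selection on gains the two common acceleration assumptions can accommodate together. For analytic curves, ordinary DID-IV accommodates no shape when take-up varies across cohorts and periods. A regular triple design accommodates at most one, which the first stage determines. All quadratic curves can be accommodated in small designs, but three distinct cohorts and five distinct periods force separable take-up. Outside the degenerate cases, common acceleration in the outcome is therefore a restriction on treatment effects as well as on trends.

## Appendix

### Proof of Theorem 1

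(i) By Assumption 3, the denominator of $w_{DID}$ is $\pi$. Adding $m$ raises the numerator by $\Delta M(p)+M(p_{111}+\pi)-M(p_{111})$. It raises the LATET by $[M(p_{111}+\pi)-M(p_{111})]/\pi$. Since $w_{DID}=LATET$ beforehand, the formula follows.

(ii) If take-up is matched, then $\Delta M(p)=0$ for every $M$. If all polynomials of degree at most three are admissible, the two sets of four rates have equal power sums of orders one to four. By Newton's identities, they are the roots of the same monic quartic, so take-up is matched.

(iii) The classical sets $\{0,4,7,11\}$ and $\{1,2,9,10\}$ both have power sums $22$, $186$ and $1738$ of orders one to three. Map them into $(0,1)$ by $z\mapsto(z+1)/20$, and assign one set to each sign. ∎

### Proof of Theorem 2

Write $u=p_{c1t}$ and $v=p_{c0t}$, and put $g=u-v$, $h=u^2-v^2$ and $k=u^3-v^3$. All polynomials of degree at most two are admissible if and only if $g$, $h$ and $k$ are additive. Direct expansion gives

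$$4gk-3h^2=g^4. \tag{3}$$

**Part (i).** Under separability, $M(u)-M(v)=\pm[M(f_c)-M(e_t)]$, with the same sign throughout the block. So every curve is admissible. It remains to show that additivity of $g$, $h$ and $k$ implies separability.

Cohorts and periods play symmetric roles, so suppose $n_C\ge3$ and $n_T\ge5$. Write

$$g=\alpha_c+\beta_t,\qquad h=h_c+\tilde h_t,\qquad k=k_c+\tilde k_t,$$

normalized so that $\alpha_{c_0}=h_{c_0}=k_{c_0}=0$ for one cohort $c_0$. For that cohort, (3) reads

$$4\beta_t\tilde k_t-3\tilde h_t^2=\beta_t^4. \tag{4}$$

Subtracting (4) from (3) for cohort $c$ gives

$$4\alpha_c\tilde k_t-6h_c\tilde h_t=4\alpha_c\beta_t^3+6\alpha_c^2\beta_t^2+4(\alpha_c^3-k_c)\beta_t+\alpha_c^4-4\alpha_ck_c+3h_c^2. \tag{5}$$

Choose cohorts $c_1$ and $c_2$ with distinct nonzero values of $\alpha$. Divide (5) by $\alpha_c$ for each and subtract. For some constants $d_0$ and $d_1$,

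$$-6\Big(\frac{h_{c_1}}{\alpha_{c_1}}-\frac{h_{c_2}}{\alpha_{c_2}}\Big)\tilde h_t=6(\alpha_{c_1}-\alpha_{c_2})\beta_t^2+d_1\beta_t+d_0 .$$

The right side cannot vanish at five values of $\beta_t$, so the coefficient on the left is nonzero. Hence $\tilde h_t=H(\beta_t)$ for a polynomial $H(\beta)=H_2\beta^2+H_1\beta+H_0$. Equation (5) for $c_1$ then gives $\tilde k_t=K(\beta_t)$ for a monic cubic $K$.

By (4), the polynomial $4\beta K-3H^2-\beta^4$ has five distinct roots. Its degree is at most four, so it is zero. Its constant term gives $H_0=0$, and its quartic term gives $H_2=\varepsilon\in\{-1,1\}$. It follows that

$$K(\beta)=\beta^3+\tfrac32\varepsilon H_1\beta^2+\tfrac34H_1^2\beta .$$

For every cohort, both sides of (5) are now polynomials in $\beta_t$ of degree at most three. They agree at five points, so their coefficients agree. The coefficient of $\beta^2$ gives $h_c=H_1\alpha_c-\varepsilon\alpha_c^2$. Therefore

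$$h=g\,[H_1+\varepsilon(\beta_t-\alpha_c)].$$

Set $f_c=H_1/2-\varepsilon\alpha_c$ and $e_t=H_1/2+\varepsilon\beta_t$, so that $g=\varepsilon(e_t-f_c)$. If $f_c=e_t$, then $u=v$. Otherwise $u+v=h/g=f_c+e_t$, so $(u,v)=(e_t,f_c)$ when $\varepsilon=1$ and $(u,v)=(f_c,e_t)$ when $\varepsilon=-1$.

Every cohort and every period has an entry with $g\ne0$, so all $f_c$ and $e_t$ lie in $[0,1]$. This proves separability.

**Part (ii).** Suppose additive arrays $g$, $h$ and $k$ satisfy (3), with $g\ne0$ throughout. Define $u=(h/g+g)/2$ and $v=(h/g-g)/2$. Then

$$u-v=g,\qquad u^2-v^2=h,\qquad u^3-v^3=k,\qquad u^4-v^4=\frac h2\Big(\frac{h^2}{g^2}+g^2\Big). \tag{6}$$

A common affine map sends all these values into $(0,1)$ and preserves polynomial degrees. It therefore suffices to find such arrays for which $u^4-v^4$ is not additive. Two cases remain.

*Both counts are at most four.* Take $\alpha\in\{\pm7,\pm56\}$ and $\beta\in\{\pm8,\pm14\}$, and set

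$$g=\alpha+\beta,\qquad h=\tfrac27\alpha^2-\tfrac72\beta^2,\qquad k=\alpha^3+\beta^3-\tfrac{8775}{4}(\alpha-\beta).$$

Expansion gives

$$4gk-3h^2-g^4=\tfrac{135}{49}(\alpha^2-7^2)(\alpha^2-56^2)-\tfrac{135}{4}(\beta^2-8^2)(\beta^2-14^2)=0.$$

On $\{\pm7\}\times\{\pm8\}$ we have $h=-210$. The parenthesis in (6) equals $421$ when $\alpha\beta>0$ and $44101$ when $\alpha\beta<0$. So $u^4-v^4$ is not additive on any subarray containing these four entries. This covers all counts between two and four.

*One count is two.* By symmetry, let $n_C=2$. Take $\alpha\in\{\pm1\}$ and $\beta\in\{2,\dots,n_T+1\}$, and set

$$g=\alpha+\beta,\qquad h=\beta\sqrt{\beta^2-1},\qquad k=\beta^3+\tfrac34\beta+\tfrac14\alpha .$$

Then $4gk-g^4=3\beta^4-3\beta^2=3h^2$. By (6), the difference in $u^4-v^4$ between $\alpha=1$ and $\alpha=-1$ is $-2\beta^2/\sqrt{\beta^2-1}$. This takes different values at $\beta=2$ and $\beta=3$. ∎

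### Proof of Theorem 3

The main step is the following lemma. Steps 2 and 3 of its proof are the classical moment argument credited in the Introduction.

**Lemma.** Suppose the first stage is regular at some point, and let $R$ be an open interval containing $R_0\cup R_1$. Let $\Phi:R\to\mathbb R^3$ be analytic, with $\Phi(P_1)-\Phi(P_0)$ additive. Then the components of $\Phi'$ are linearly dependent.

*Proof.* Suppose they are independent.

*Step 1: A base point.* The cross product $\Phi'\times\Phi''$ is not identically zero. Otherwise $\Phi'$ would have a constant direction on an interval, and analyticity would make its components dependent.

Put $F(u,v)=\det(\Phi'(u),\Phi''(u),\Phi'(v))$. At any $u$ where the cross product is nonzero, $F(u,\cdot)$ is a nontrivial combination of the components of $\Phi'$. Thus $F(u,v)F(v,u)$ is analytic and not identically zero on $R^2$.

Near a regular point, $(u,v)=(P_1,P_0)$ are local coordinates. We can therefore choose a regular base point at which $F(u,v)F(v,u)\ne0$. Steps 2 and 3 take place near this point.

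*Step 2: Four points on a line.* Set $(z_1,z_2,z_3,z_4)=(P_1,P_0,x,y)$, $\Psi_1=\Phi$ and $\Psi_2=-\Phi$. By additivity, there are analytic $\Psi_3$ and $\Psi_4$ with

$$\sum_{j=1}^4\Psi_j(z_j)=0. \tag{7}$$

Differentiating gives

$$\Psi_3'=-P_{1x}\Psi_1'-P_{0x}\Psi_2',\qquad \Psi_4'=-P_{1y}\Psi_1'-P_{0y}\Psi_2'.$$

The vectors $\Psi_1'$ and $\Psi_2'$ are independent by Step 1. So the four vectors $\Psi_j'$ span a plane, and regularity makes them pairwise independent.

Change linear coordinates in $\mathbb R^3$ so that, at the base point, this plane is the first two coordinate axes' span and each $\Psi_j'$ has a nonzero first coordinate. Write

$$\Psi_j'=\rho_j\cdot(1,\xi_j,\eta_j),$$

where $\rho_j\neq0$, $\xi_j$ and $\eta_j$ are functions of $z_j$ alone. The $\xi_j$ are distinct, and the four points $(\xi_j,\eta_j)$ lie on a line:

$$\eta_j=s\,\xi_j+b.$$

Its slope $s$ and intercept $b$ are analytic in $(x,y)$ and vanish at the base point. With $\tau_j=\eta_j'-s\xi_j'$, differentiation gives

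$$\tau_j\,dz_j=\xi_j\,ds+db. \tag{8}$$

At the base point, $\rho_j\tau_j$ is the third coordinate of $\Psi_j''$. By Step 1, it is nonzero for $j=1,2$. Since $dz_1$ and $dz_2$ are independent, (8) shows that $(s,b)$ are local coordinates. The right side of (8) is then nonzero for every $j$. Hence, for all four indices,

$$\tau_j\ne0,\qquad \partial_bz_j=1/\tau_j,\qquad\partial_sz_j=\xi_j/\tau_j.$$

*Step 3: Polynomial moments.* Define $\omega_j=\rho_j/\tau_j\ne0$ and, for $n\ge0$,

$$S_n=\sum_j\omega_j\xi_j^n,\qquad \Gamma_n=\sum_j\int^{z_j}\rho_j(z)\xi_j(z)^n\,dz .$$

Then $\partial_b\Gamma_n=S_n$ and $\partial_s\Gamma_n=S_{n+1}$, so $\partial_bS_{n+1}=\partial_sS_n$. The first coordinate of (7) makes $\Gamma_0$ constant, so $S_0=0$. It follows that $\partial_b^nS_n=\partial_s^nS_0=0$.

From now on, set $s=0$. Each $S_n$ is then a polynomial in $b$. Write $\prod_j(\xi-\xi_j)=\xi^4+\sum_{l=0}^3q_l(b)\xi^l$. Since each $\xi_j$ is a root,

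$$\sum_{l=0}^3S_{n+l}\,q_l=-S_{n+4},\qquad n=0,1,2,3.$$

The determinant of this system is

$$\Lambda(b)=\prod_j\omega_j\prod_{i<j}(\xi_i-\xi_j)^2\ne0.$$

By Cramer's rule, $Q(\xi,b)=\Lambda(b)\prod_j(\xi-\xi_j)$ is a polynomial in $(\xi,b)$. Next define

$$\tilde Q(\xi,b)=\sum_j\omega_j\,\frac{Q(\xi,b)-Q(\xi_j,b)}{\xi-\xi_j}.$$

Expanding the quotients writes $\tilde Q$ as a combination of $S_0,\dots,S_3$ with polynomial coefficients. So $\tilde Q$ is also a polynomial in $(\xi,b)$. The $\xi_j$ are simple roots of $Q$, so

$$\tilde Q(\xi_j,b)=\omega_j\,Q_\xi(\xi_j,b),\qquad Q_\xi(\xi_j,b)\ne0. \tag{9}$$

*Step 4: The two signs.* Write $\Phi'=(e_0,e_1,e_2)$, $X=e_1/e_0$ and $Y=e_2/e_0$. Along $s=0$, for $j=1,2$, we have $(\xi_j,b)=(X(z_j),Y(z_j))$. Because $\Psi_1=\Phi$ and $\Psi_2=-\Phi$,

$$\omega_1=\frac{e_0(z_1)}{Y'(z_1)},\qquad \omega_2=-\frac{e_0(z_2)}{Y'(z_2)}.$$

Both $z_1$ and $z_2$ run over open intervals as $b$ varies. By (9), the identities

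$$Y'\tilde Q(X,Y)=e_0\,Q_\xi(X,Y)\qquad\text{and}\qquad Y'\tilde Q(X,Y)=-e_0\,Q_\xi(X,Y)$$

each hold on an open subinterval of $R$. After multiplication by a power of $e_0$, they are identities between analytic functions on $R$. Both therefore hold at every point of $R$ where $e_0\neq0$. Subtracting gives $Q_\xi(X,Y)=0$ at those points, which contradicts (9). □

**Part (i).** If $V$ contained three independent analytic curves, their primitives would contradict the Lemma with $R=(0,1)$.

**Part (iii).** Put $\sigma_a=P_{ax}P_{ay}$ and $\kappa=P_{0xy}=P_{1xy}$. Near any point, use $(u,v)=(P_1,P_0)$ as coordinates on a rectangle. For an admissible pair, the mixed derivative of $M_1(P_1)-M_0(P_0)$ in $(x,y)$ is zero. Thus, in the sense of distributions,

$$\sigma_1M_1''(u)+\kappa M_1'(u)=\sigma_0M_0''(v)+\kappa M_0'(v). \tag{10}$$

Divide by $\sigma_1$ and integrate against a smooth, compactly supported function $\chi(v)$ with integral one. This gives $M_1''+B_1M_1'=B_2$, where

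$$B_1(u)=\int\frac{\chi\kappa}{\sigma_1}\,dv,\qquad B_2(u)=\int M_0(v)\Big[\partial_v^2\Big(\frac{\chi\sigma_0}{\sigma_1}\Big)-\partial_v\Big(\frac{\chi\kappa}{\sigma_1}\Big)\Big]dv .$$

Both functions are analytic in $u$. An integrating factor then shows that $M_1$ is analytic. The same argument applies to $M_0$. We may thus take each $m_a$ to be analytic on the open interval $R_a$.

Fix a point $(u_0,v_0)$ of the rectangle, and consider the linear map

$$(m_0,m_1)\mapsto\big(m_1(u_0),\,m_0(v_0),\,m_0'(v_0)\big)\in\mathbb R^3.$$

Suppose the image of an admissible pair is zero. At $v=v_0$, equation (10) becomes $\sigma_1m_1'+\kappa m_1=0$ with $m_1(u_0)=0$. So $m_1$ vanishes near $u_0$, and hence on $R_1$.

At $u=u_0$, equation (10) then becomes $\sigma_0m_0'+\kappa m_0=0$ with $m_0(v_0)=0$. So $m_0$ vanishes on $R_0$. The map is injective, which proves the bound.

**Part (ii).** By the proof of part (iii), every $m\in V$ has a primitive that is analytic on $R=R_0\cup R_1$. The ranges overlap, so $R$ is an open interval. The Lemma gives the bound.

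**Part (iv).** The first stage (2) is everywhere regular and has overlapping ranges. For it, (10) reads $\lambda_1\lambda_2m_1'(u)=m_0'(v)$. Since $u$ and $v$ vary independently, both sides are constant. This gives the pairs in Remark 3. Taking $(\lambda_1,\lambda_2)=(2,1/2)$ attains all three bounds.

Now let $m$ be a nonconstant analytic curve, and choose $u_0,v_0$ with $m(u_0)\ne m(v_0)$. The map

$$\Theta(u,v)=\big(u-v,\ M(u)-M(v)\big)$$

has a Jacobian matrix $J$ at $(u_0,v_0)$ with determinant $m(u_0)-m(v_0)\ne0$. So it has a local analytic inverse. On a small square around the origin, define

$$(P_1,P_0)(x,y)=\Theta^{-1}\Big(\Theta(u_0,v_0)+J\begin{pmatrix}2x+y\\ x+y\end{pmatrix}\Big).$$

Both $P_1-P_0$ and $M(P_1)-M(P_0)$ are affine in $(x,y)$, and hence additive. At the origin, $(P_{1x},P_{1y},P_{0x},P_{0y})=(2,1,1,1)$. The first stage is therefore regular on a small enough square. Thus $V$ contains $1$ and $m$, and by part (i) they span its analytic curves. ∎

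### Proof of Theorem 4

(i) Each $M(P_a)$ depends on at most one argument, so their difference is additive.

(ii) Let $P_a$ be the function that depends on both arguments. Then $P_{1-a}$ and $M(P_{1-a})$ are additive, and Assumption 6 makes $P_a$ additive. An analytic curve is therefore in $V$ if and only if $m'(P_a)P_{ax}P_{ay}\equiv0$. This forces $m'=0$ on an open interval, and hence on $(0,1)$.

(iii) The product of the four partial derivatives and the Jacobian is identically zero. These functions are analytic on a connected set, so one factor is identically zero. By hypothesis, it is the Jacobian.

Take a small subrectangle on which all four partial derivatives are nonzero. By the constant rank theorem, $P_1=\varphi(P_0)$ there, with $\varphi$ analytic and $\varphi'\neq0$ on the range of $P_0$ over the subrectangle.

For an analytic curve $m$, put $\nu(p)=\varphi'(p)m(\varphi(p))-m(p)$. On the subrectangle, the mixed derivative of $M(P_1)-M(P_0)$ is

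$$\nu'(P_0)P_{0x}P_{0y}+\nu(P_0)P_{0xy}.$$

By analyticity, $m\in V$ if and only if this expression vanishes on the subrectangle. At a fixed $y$, that condition is a homogeneous first-order linear differential equation for $\nu$, with a nonzero leading coefficient. So the analytic functions $\nu$ that satisfy the condition on the whole subrectangle form a space of dimension at most one. Let $\nu_0$ span this space. ∎

### Proof of Theorem 5

In either of the two stated cases, every curve is in $V$.

Conversely, suppose $W\subseteq V$ and neither case holds. Theorems 3(i) and 4(ii) leave only the case of Theorem 4(iii). Since $P_0\not\equiv P_1$, analyticity implies that $\varphi$ is not the identity. Choose $p_0$ with $p_1=\varphi(p_0)\ne p_0$ and $\varphi'(p_0)\ne0$.

The linear map $m\mapsto\varphi'\cdot(m\circ\varphi)-m$ has rank at most one on $W$. Its kernel has dimension at least two, so it contains a nonzero $m$ with $m(p_0)=0$. Evaluating the identity $\varphi'\cdot(m\circ\varphi)=m$ and its derivative at $p_0$ gives

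$$m(p_1)=0,\qquad \varphi'(p_0)^2\,m'(p_1)=m'(p_0).$$

By the condition on $W$, the points $p_0$ and $p_1$ are the only zeros of $m$, and both are simple. At consecutive simple zeros, the derivative takes opposite signs. This contradicts the second equality. ∎

### Proof of Theorem 6

Curves in $V$ are admissible on every block. For the converse, label $d+1$ of the cohorts and $d+1$ of the periods by $0,\dots,d$, and fix $(x_0,y_0)$. With $G_m=M(P_1)-M(P_0)$, define

$$L_m(x,y)=G_m(x,y)-G_m(x,y_0)-G_m(x_0,y)+G_m(x_0,y_0).$$

Then $L_m\equiv0$ if and only if $m\in V$.

Let $m_1,\dots,m_n$ be a basis of a complement of $W\cap V$ in $W$, so that $n\le d$. If $n=0$, there is nothing to prove. Otherwise $L_{m_1},\dots,L_{m_n}$ are linearly independent, so $\det[L_{m_j}(x_i,y_i)]_{i,j=1}^n$ is not identically zero. This determinant is analytic, so its zero set has measure zero.

Outside that set, no nonzero combination of $m_1,\dots,m_n$ is admissible on the block. Fubini's theorem gives the first claim, and Theorem 3(i) gives the second. ∎

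### Proof of Theorem 7

(i) A Lipschitz curve extends to $[0,1]$ and satisfies

$$M(p)=m(0)\,p+\int_0^1m'(s)(p-s)_+\,ds.$$

Since $\Delta p=0$, we obtain $\Delta M(p)=\int_0^1m'(s)\,\Delta(p-s)_+\,ds$. Its absolute value is at most $L\zeta(r)$, with equality when $m'(s)=L\operatorname{sign}\Delta(p-s)_+$. Theorem 1(i) gives the claim.

(ii) By part (i), $|\rho-LATET\cdot\Delta r|\le L\zeta(r)$. Hence $\theta\in\mathcal E_N$ implies $LATET\in CS_N(L)$. By the central limit theorem, the delta method and Slutsky's theorem, $\Pr\{\theta\in\mathcal E_N\}\to1-\delta$. ∎
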